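\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\nd}{\boldsymbol{t}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the SID Convergence Rates\\
for High-Dimensional Oblique Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

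\begin{document}
\maketitle

\begin{abstract}
Regression trees with sparse oblique splits can learn interactions that
axis-aligned trees miss. \citet{chi2025} quantified this under the Sufficient
Impurity Decrease (SID) condition, with risk bounds for the ideal tree, which
searches all sparse splits, and for the progressive tree, which improves
randomly sampled splits over many rounds. We give a short proof of that theorem,
covering both trees and both continuous and binary features. The proof treats
each level of a greedy tree as a single least squares fit, over a class in which
SID supplies a good competitor. The risk of the fitted tree then obeys a linear
recursion, and no estimate for an individual node is required. The resulting
bound is sharper than the original one and needs fewer rounds of refinement.
Changing one inequality also gives the fast rate of \citet{mazumder2023} for
oblique trees, which \citet{chi2025} left open.
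\end{abstract}

\section{Introduction}

An oblique tree splits its nodes along linear combinations of features. Such
trees are the base learners of Forest-RC \citep{breiman2001} and SPORF
\citep{tomita2020}. In high dimensions the combinations are kept sparse and are
sampled at random, since a full search is too expensive. A risk bound for these
trees must therefore account for the randomness of the search as well as that of
the data.

\citet[Section~3.2]{chi2025} proved such a bound. Suppose that in every node
some split on $s_0$ of the $p$ features leaves at most a fraction $\alpha_0$ of
the variance of the regression function. Then a tree of depth $H$ fitted to $n$
observations has risk at most of order $\alpha_0^H+2^H\sqrt{H/n}\,\log n$, apart
from the errors of the search. The number of sampled directions that suffices is
proportional to $\binom{p}{s_0}$, up to logarithms. This is the main theorem of
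that paper, and it is restated in full as Theorem~\ref{thm:main} below.

We prove it from one observation. Once the nodes at depth $h-1$ are fixed,
splitting each of them greedily minimizes the total squared error over all ways
of adding one level to the tree. The new fit $\widehat f_h$ is thus an empirical
risk minimizer, and its risk exceeds that of any competitor by at most $2\Delta$,
where $\Delta$ is the largest gap between the empirical and true risks of a
tree. When all sparse directions are searched, SID provides competitors that
yield
\begin{equation}\label{eq:idea}
\norm{\widehat f_h-m}^2\le\alpha_0\norm{\widehat f_{h-1}-m}^2+2\Delta ,
\end{equation}
with $m$ the regression function. Counting half-spaces bounds $\E\Delta$ for any
feature distribution. This settles the ideal tree. The progressive tree needs
two union bounds in addition: one shows that the sampled directions are dense,
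and the other shows that refinement ends in a greedy tree.

The paper is organized as follows. Section~\ref{sec:alg} defines the trees.
Sections~\ref{sec:est} and~\ref{sec:main} state the main theorem and the results
that lead to it, and Section~\ref{sec:fast} states the fast rate. The proof of
the main theorem occupies Sections~\ref{app:thm} and~\ref{app:prop} of the
Supplementary Material. It uses no result of \citet{chi2025}, and its only
outside inputs are the four textbook facts in Section~\ref{app:aux}.

\subsection{Related work}

The closest work is \citet{chi2025}, which contains the only earlier proof of
Theorem~\ref{thm:main} that we know of. The algorithms and conditions come from
that paper. So do three ideas that we keep in shorter form: optimal splits
survive later rounds of refinement, random directions cover the sparse unit
spheres, and a hyperplane can separate the vertices of a cube with a positive
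margin. Table~\ref{tab:compare} lists the parts of the original argument that we
replace.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{2.3cm}p{6.1cm}p{5.4cm}}
\toprule
Task & \citet{chi2025} & This paper\\
\midrule
Sampling error & A grid of splits, boundary estimates and six empirical
processes, with a separate count for binary features & One symmetrization, valid
for every feature distribution\\[3pt]
Risk of the fit & Node-wise comparison of impurities, then separate bias and
variance bounds & The recursion \eqref{eq:idea}\\[3pt]
Thresholds & A second net of directions, and quantile bins that must all contain
data & No approximation, by \eqref{eq:threshold}\\[3pt]
Tilting a split & Perturbation of conditional means & Leaf values are held
fixed\\[3pt]
Refinement & Coupling with a one-shot tree, and conditioning level by level & One
coupon collector event\\[3pt]
Ideal tree & A limit of one-shot trees & Treated directly\\
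\bottomrule
\end{tabular}
\caption{Comparison of the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\end{table}

SID, and the geometric decay of the bias that it implies, are due to
\citet{chi2022}; \citet{syrgkanis2020} use a related condition for binary
features. For axis-aligned splits, \citet{mazumder2023} obtain faster rates
through finer node-wise concentration, which \citet{xu2026cart} sharpen further.
\citet{blum2023} prove consistency, without rates, under a probabilistic form of
SID that allows oblique splits on two features.

Controlling the risk uniformly over trees by counting partitions is classical
\citep{nobel1996,gyorfi2002}. \citet{klusowski2024} and \citet{cattaneo2024}
already avoid node-wise concentration in this way, for additive and ridge
models. They run a recursion on the training error and pass to the population
once, at the end. Since SID is a hypothesis about the population, we make that
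passage at every level. \citet{xu2026erm} prove oracle inequalities for globally
optimal axis-aligned trees, and our argument applies an inequality of this kind
to each level of a greedy tree.

\subsection{Notation}

The pairs $(\X_1,Y_1),\dots,(\X_n,Y_n),(\X,Y)$ are i.i.d.\ in
$[0,1]^p\times\R$. We write $P$ and $P_n$ for integration against their common
law and against the empirical law of the first $n$ pairs, and
$\norm{f}^2=Pf^2$. The expectation $\E$ includes all randomness of the
algorithm. The cardinality of a set $S$ is $\#S$. Let $\cJ(q)$ be the set of
unit vectors in $\R^p$ with at most $q$ nonzero coordinates. A split is
identified with its half-space $A(w,c)=\{x\in[0,1]^p:w^\top x>c\}$. For a set
$\cD$ of directions, put
\[
\cH(\cD)=\{A(w,c):w\in\cD,\ c\in\R\},\qquad
\Lambda(\cD)=\{A(w,w^\top\X_i):w\in\cD,\ 1\le i\le n\}.
\]
The integers $s_0$, $s$ and $H$ satisfy $1\le s_0\le s\le p$ and $H\ge1$.

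\section{Greedy oblique trees via iterative refinement}\label{sec:alg}

\subsection{Sample algorithm of greedy oblique trees}

A \emph{tree} is a sequence of partitions $N_0=\{[0,1]^p\},N_1,\dots,N_H$. Each
node $\nd\in N_{h-1}$ carries a split $A_{\nd}\in\cH(\cJ(s))$, and its children
in $N_h$ are $\nd\cap A_{\nd}$ and $\nd\setminus A_{\nd}$. Nodes may be empty.
On each node of $N_h$, the fit $\widehat f_h$ equals the average of the
responses observed there, or zero if there are none. The loss of a split $A$ at
a node $\nd$ is
\[
L(\nd,A)=\min_{\beta_1,\beta_2\in\R}\ \sum_{i:\X_i\in\nd}
\big(Y_i-\beta_1\one_{\X_i\in A}-\beta_2\one_{\X_i\notin A}\big)^2 .
\]
A tree is \emph{grown from} a set $\mathcal W$ of splits if every $A_{\nd}$
minimizes $L(\nd,\cdot)$ over $\mathcal W$; ties may be resolved in any way. We
call it \emph{$\cD$-greedy} if it is grown from $\Lambda(\cD)$. The \emph{ideal
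tree} is a $\cJ(s)$-greedy tree, and $\widehat I$ denotes its fit at depth $H$.

Restricting the thresholds to sample points costs nothing. A $\cD$-greedy tree
satisfies
\begin{equation}\label{eq:threshold}
L(\nd,A_{\nd})\le L(\nd,A)\qquad\text{for every }A\in\cH(\cD).
\end{equation}
Indeed, lowering $c$ to the largest projection $w^\top\X_i\le c$ moves no
observation across the split $A(w,c)$. If there is no such projection, all
observations lie on one side, as they also do for the threshold
$\max_iw^\top\X_i$.

\subsection{Iterative refinement algorithm}

The \emph{progressive tree} uses a random pool
$\cD_B=\{w_1,\dots,w_B\}\subseteq\cJ(s)$ and runs for $b$ rounds. Start with
$\mathcal S^{(0)}=\emptyset$. Round $l$ has three steps.
\begin{enumerate}
\item[(i)] Draw a subset $S\subseteq\{1,\dots,B\}$ of a fixed size $\#S$,
uniformly and independently of the sample, the pool and the earlier rounds.
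\item[(ii)] Grow a tree from $\mathcal S^{(l-1)}\cup\Lambda(\{w_q:q\in S\})$.
\item[(iii)] Store the splits of this tree as $\mathcal S^{(l)}$.
\end{enumerate}
The output is the tree of round $b$, and $\widehat R$ denotes its fit at depth
$H$.

\subsection{Memory transfer property}

Since the splits of one round are offered again in the next, the tree settles
from the root downward. The following condition prevents ties from undoing this
progress.

\begin{condition}[Regular splits]\label{con:ties}
Two splits have the same loss at a node only if they divide the observations in
that node into the same two groups.
\end{condition}

Proposition~\ref{prop:memory} is proved in Section~\ref{pf:memory}.

\begin{proposition}\label{prop:memory}
Assume Condition~\ref{con:ties}. Given the sample and the pool, the probability
that the progressive tree is not $\cD_B$-greedy is at most
$eHB\exp\{-\#S\times b/(HB)\}$. In particular, it is at most $1/B$ when
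\begin{equation}\label{eq:rounds}
\#S\times b\ge2HB\log(2HB).
\end{equation}
\end{proposition}

\section{Analysis of greedy oblique trees}

\subsection{Estimation error of high-dimensional oblique trees}\label{sec:est}

\begin{condition}\label{con:model}
We have $Y=m(\X)+\varepsilon$, where $M=\sup_x|m(x)|$ is finite and
$\varepsilon$ is independent of $\X$, has mean zero and satisfies
$|\varepsilon|\le M_\epsilon$. Where indicated, one of the following also holds.
\begin{enumerate}
\item[\textnormal{(a)}] $\X\in\{0,1\}^p$, and any $s$ coordinates of $\X$ take
each of their $2^s$ joint values with probability at least $D_{\min}2^{-s}>0$.
\item[\textnormal{(b)}] $\X$ has a density on $[0,1]^p$ bounded by
$D_{\max}\ge1$.
\end{enumerate}
\end{condition}

Put $U=M+M_\epsilon$ and $d_n=2^Hs\log(2np)$. Let $\cF$ be the class of functions
with values in $[-U,U]$ that are constant on the leaves of some tree of depth
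$H$. A shallower tree can be extended without changing its function, so $\cF$
contains every $\widehat f_h$. Define
\[
\Delta=\sup_{f\in\cF}\big|(P_n-P)(Y-f)^2\big| .
\]
(Every member of $\cF$ is a pointwise limit of members of one countable subclass,
so $\Delta$ is measurable.) Since $P(Y-f)^2=\E\varepsilon^2+\norm{f-m}^2$, all
$f,g\in\cF$, whether or not they depend on the data, satisfy
\begin{equation}\label{eq:erm}
P_n(Y-f)^2\le P_n(Y-g)^2
\quad\Longrightarrow\quad
\norm{f-m}^2\le\norm{g-m}^2+2\Delta .
\end{equation}
The next result, proved in Section~\ref{pf:dev}, is the only estimate about the
sample that the main theorem needs.

\begin{theorem}\label{thm:dev}
Under Condition~\ref{con:model}, for any distribution of $\X$, we have
$\E\Delta\le23U^2\sqrt{d_n/n}$.
\end{theorem}

\subsection{Statistical accuracy and the cost of the search}\label{sec:main}

Let $V(\nd)=\min_{a\in\R}P[(m-a)^2\one_{\nd}]$. This is the conditional variance
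of $m(\X)$ on $\nd$, multiplied by the probability of $\nd$.

\begin{condition}[SID]\label{con:sid}
There is $\alpha_0\in[0,1]$ such that every finite intersection $\nd$ of members
of $\cH(\cJ(p))$ and their complements satisfies
\[
\inf_{A\in\cH(\cJ(s_0))}\big\{V(\nd\cap A)+V(\nd\setminus A)\big\}
\le\alpha_0V(\nd).
\]
\end{condition}

\begin{condition}\label{con:sampling}
The directions $w_1,\dots,w_B$ are i.i.d.\ and independent of the sample. Each is
drawn by choosing a size uniformly from $\{1,\dots,s\}$, then a uniform support
of that size, and then a uniform unit vector on that support.
\end{condition}

The corresponding condition of \citet{chi2025} displays only the first of these
three stages. The other two are described beside it and are taken to be uniform
in the proofs there.

Call $\cD\subseteq\cJ(s)$ \emph{$\delta$-dense} if for each $A\in\cH(\cJ(s_0))$
there is $A'\in\cH(\cD)$ with $P(A\triangle A')\le\delta$. The full set $\cJ(s)$
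is $0$-dense. For the random pool, the relevant requirement at a resolution
$\iota>0$ is
\begin{equation}\label{eq:pool}
B\ge sQ\log(nQ),\qquad\text{where }\
Q=2^{2s_0}\binom{p}{s_0}s_0^{s_0/2}\iota^{-s_0}.
\end{equation}

\begin{proposition}\label{prop:pool}
Assume Condition~\ref{con:sampling}, and let $B\ge1$ satisfy \eqref{eq:pool}.
With probability at least $1-1/n$, the pool $\cD_B$ is
\begin{enumerate}
\item[\textnormal{(i)}] $4s_0D_{\max}\iota$-dense, under
Condition~\ref{con:model}(b);
\item[\textnormal{(ii)}] $0$-dense, if $\X\in\{0,1\}^p$ and $\iota=\iota_0$, a
positive constant depending only on $s_0$.
\end{enumerate}
\end{proposition}

Proposition~\ref{prop:pool} is proved in Section~\ref{pf:pool}. The following
bound, proved in Section~\ref{pf:greedy}, applies to any method that produces a
greedy tree.

\begin{theorem}\label{thm:greedy}
Assume Conditions~\ref{con:model} and~\ref{con:sid}, with any distribution of
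$\X$. Suppose that, with probability at least $1-\tau$, a random tree is
$\cD$-greedy for some $\delta$-dense set $\cD$. Then
\begin{equation}\label{eq:greedy}
\E\norm{\widehat f_H-m}^2\le
M^2\big(\alpha_0^H+\tau+2^{H+2}\delta\big)+46HU^2\sqrt{d_n/n}.
\end{equation}
\end{theorem}

Substituting the two propositions into Theorem~\ref{thm:greedy} gives the main
theorem, as Section~\ref{pf:main} verifies. For constants $C_0>0$ and
$\nu\in(0,1)$, its error terms are
\[
\rho_n=C_0U^2n^{-1/2}s\sqrt{H\max\{1,\log s\}}\,\log n,
\qquad A_n=M^2(\iota+n^{-\nu}).
\]

\begin{theorem}[\citealp{chi2025}]\label{thm:main}
Assume Conditions~\ref{con:ties}--\ref{con:sampling}. Fix $s\ge s_0$, $K_0>1$,
$C_0>0$ and $\nu\in(0,1)$, and put $C=16s$. The following statements hold for all
$n$ above a threshold depending only on $(s,K_0,C_0)$, all $p\le n^{K_0}$, all
$M_\epsilon\ge0$ and all $H\ge1$.
\begin{enumerate}
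\item[\textnormal{(i)}] Under Condition~\ref{con:model}(a) or (b),
\[
\E\{[\widehat I(\X)-m(\X)]^2\}\le
2\Big[M^2\Big(\alpha_0^H+\frac8n\Big)+2^HC\rho_n\Big].
\]
\item[\textnormal{(ii)}] Under Condition~\ref{con:model}(b), if $B\ge1$ and
$\iota>0$ satisfy \eqref{eq:pool} and $\#S\times b\ge n2^HB\log(2^HB)$, then
\[
\E\{[\widehat R(\X)-m(\X)]^2\}\le
M^2\Big(\alpha_0^H+\frac8n+\frac4B\Big)+2^HC(\rho_n+D_{\max}A_n).
\]
\item[\textnormal{(iii)}] Under Condition~\ref{con:model}(a), if
$B\ge(\log n)^3\binom{p}{s_0}$ and
$\#S\times b\ge D_{\min}^{-1}2^{H+s+1}B\log(2^HB)$, then
\[
\E\{[\widehat R(\X)-m(\X)]^2\}\le
M^2\Big(\alpha_0^H+\frac8n+\frac4B\Big)+2^HC\rho_n .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The original statement has an unspecified constant $C$ and an upper limit on $H$.
The proof below gives more than Theorem~\ref{thm:main}. The estimation term in
\eqref{eq:greedy} grows with the depth like $H2^{H/2}$ instead of $\sqrt H\,2^H$.
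The term $n^{-\nu}$ and the constant $D_{\min}$ are not needed. The requirement
\eqref{eq:rounds} suffices for both kinds of features; for a given pool it is
free of $n$ and nearly linear in $H$. Part (i) uses neither
Condition~\ref{con:ties} nor Condition~\ref{con:sampling}.
\end{remark}

\subsection{Fast SID convergence rates}\label{sec:fast}

\citet[Section~3.2]{chi2025} asks whether the sharper analysis of
\citet{mazumder2023} extends to oblique trees. The rate does extend: it suffices
to run the same recursion with a multiplicative version of \eqref{eq:erm}. The
proof is in Section~\ref{app:fast} and is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:fast}
Under the assumptions of Theorem~\ref{thm:greedy},
\[
\E\norm{\widehat f_H-m}^2\le
eM^2\big(\alpha_0^H+\tau+2^{H+2}\delta\big)+7000\,H^2U^2d_n/n .
\]
\end{theorem}

Fix $s$, $U$ and $\alpha_0\in(0,1)$, let $p\le n^{K_0}$, and take
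$H=\lceil\log n/\log(2/\alpha_0)\rceil$. The ideal tree then has risk
\[
O\big(n^{-\kappa}(\log n)^3\big),\qquad
\kappa=\frac{\log(1/\alpha_0)}{\log(2/\alpha_0)} .
\]
This is the exponent of \citet{mazumder2023}, and twice the exponent that
Theorem~\ref{thm:main} provides. By Propositions~\ref{prop:memory}
and~\ref{prop:pool}, the progressive tree has the same rate when
$\#S\times b\ge HB\log(enHB)$ and \eqref{eq:pool} holds, with $\iota=\iota_0$ for
binary features and $\iota=1/(nD_{\max})$ for continuous ones.

\section{Discussion}

The risk of a greedy oblique tree under SID depends on the search only through
two numbers: the resolution $\delta$ of its directions, and the probability
$\tau$ that the search fails. Another search method can be analyzed by bounding
these two numbers and applying Theorem~\ref{thm:greedy} or
Theorem~\ref{thm:fast}.

Our results keep some limitations of the original theorem. They concern a single
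tree with bounded noise and, for the progressive tree, a finite pool and
Condition~\ref{con:ties}. The requirements on $B$ and $b$ are sufficient, and we
do not show that they are necessary. It would be useful to have comparable
bounds for the version of the algorithm that draws new directions in every
round.

\newpage
\appendix
\numberwithin{equation}{section}

\begin{center}
{\Large\bf Supplementary Material}
\end{center}

\noindent Sections~\ref{app:thm} and~\ref{app:prop} prove the main theorem,
using the standard facts collected in Lemma~\ref{lem:facts} of
Section~\ref{app:aux}. Section~\ref{app:fast} proves the fast rate. Throughout,
$\sigma=(\sigma_1,\dots,\sigma_n)$ consists of independent uniform signs,
independent of the data.

\section{Proofs of Theorems}\label{app:thm}

\subsection{Proof of Theorem~\ref{thm:dev}}\label{pf:dev}

By Lemma~\ref{lem:facts}(i),
\[
\E\Delta\le\frac2n\,\E\sup_{f\in\cF}
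\Big|\sum_{i=1}^n\sigma_i(Y_i-f(\X_i))^2\Big| .
\]
Condition on the sample. By Lemma~\ref{lem:facts}(ii), applied to each set of $s$
coordinates, one split cuts the sample in at most $K=p^s(n+1)^{s+1}$ ways. Hence
trees assign the observations to their $2^H$ leaves in at most $K^{2^H-1}$ ways.

Fix an assignment, and let $a_j$ be the value of $f$ on leaf $j$. The sum above
equals
\[
\sum_{j=1}^{2^H}\ \sum_{i\text{ in leaf }j}\sigma_i(Y_i^2-2a_jY_i+a_j^2).
\]
This is an affine function of the pairs $(a_j,a_j^2)$, each of which lies in the
rectangle $[-U,U]\times[0,U^2]$. Its absolute value over the product of these
rectangles is largest at one of the $4^{2^H}$ vertices. The supremum over $\cF$
is therefore at most $\max_{v\in\cV}\sigma^\top v$ for a set
$\cV\subseteq[-4U^2,4U^2]^n$ that does not depend on $\sigma$ and satisfies
\[
\#\cV\le2K^{2^H-1}4^{2^H}\le(4K)^{2^H}\le e^{4d_n}.
\]
The last step uses $4K\le p^s(2n)^{s+3}\le(2np)^{4s}$. Now
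Lemma~\ref{lem:facts}(iii) gives
$\E\Delta\le(2/n)\cdot4U^2\sqrt n\cdot\sqrt{8d_n}\le23U^2\sqrt{d_n/n}$. \qed

\subsection{Proof of Theorem~\ref{thm:greedy}}\label{pf:greedy}

Put $r_0=M^2$, and $r_h=\norm{\widehat f_h-m}^2$ for $h\ge1$. For every tree,
\eqref{eq:erm} with $f=\widehat f_H$ and $g=0$ gives
\begin{equation}\label{eq:anytree}
r_H\le M^2+2\Delta .
\end{equation}
Also $\sum_{\nd\in N_h}V(\nd)\le r_h$ for every $h\ge0$, by the definition of
$V$.

Suppose now that the tree is $\cD$-greedy and that $\cD$ is $\delta$-dense. Fix
$h\in\{1,\dots,H\}$, and choose any split $A^*_{\nd}\in\cH(\cJ(s_0))$ for each
$\nd\in N_{h-1}$. On each of the sets $\nd\cap A^*_{\nd}$ and
$\nd\setminus A^*_{\nd}$, let $g^*$ equal the conditional mean of $m$, or zero if
the set is null. Obtain $g\in\cF$ from $g^*$ by keeping these values and
replacing each $A^*_{\nd}$ with some $A'_{\nd}\in\cH(\cD)$ such that
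$P(A^*_{\nd}\triangle A'_{\nd})\le\delta$. The functions $g$ and $g^*$ are bounded
by $M$ and differ on a set of probability at most $2^{h-1}\delta$. Thus
\[
\norm{g-m}^2\le\sum_{\nd\in N_{h-1}}
\big\{V(\nd\cap A^*_{\nd})+V(\nd\setminus A^*_{\nd})\big\}+2^{h+1}M^2\delta .
\]
On the other hand, \eqref{eq:threshold} gives
\[
nP_n(Y-\widehat f_h)^2=\sum_{\nd\in N_{h-1}}L(\nd,A_{\nd})
\le\sum_{\nd\in N_{h-1}}L(\nd,A'_{\nd})\le nP_n(Y-g)^2,
\]
so $r_h\le\norm{g-m}^2+2\Delta$ by \eqref{eq:erm}. Take the infimum over the
splits $A^*_{\nd}$ and apply Condition~\ref{con:sid}. The result is
\[
r_h\le\alpha_0r_{h-1}+2^{h+1}M^2\delta+2\Delta .
\]
Iterating yields $r_H\le M^2(\alpha_0^H+2^{H+2}\delta)+2H\Delta$. On the remaining
event $G$, which has probability at most $\tau$, we use \eqref{eq:anytree}. In
all cases,
\begin{equation}\label{eq:pathwise}
r_H\le M^2\big(\alpha_0^H+\one_G+2^{H+2}\delta\big)+2H\Delta .
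\end{equation}
Taking expectations and applying Theorem~\ref{thm:dev} proves \eqref{eq:greedy}.
\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

For large $n$ and $p\le n^{K_0}$, we have $46\sqrt{\log(2np)}\le C_0\log n$.
Since $H2^{H/2}\le\sqrt H\,2^H$, the last term of \eqref{eq:greedy} is then at
most $2^H\rho_n$. Part (i) follows with $\cD=\cJ(s)$ and $\delta=\tau=0$.

In parts (ii) and (iii), the hypothesis on $\#S\times b$ implies
\eqref{eq:rounds}, because $2^H\ge2H$ and $D_{\min}\le1$. In part (iii), the
hypothesis on $B$ implies \eqref{eq:pool} with $\iota=\iota_0$ for large $n$,
because $Q$ is then a constant multiple of $\binom{p}{s_0}$ and
$\log(nQ)=O(\log n)$. By Propositions~\ref{prop:memory} and~\ref{prop:pool},
Theorem~\ref{thm:greedy} applies in both parts with $\cD=\cD_B$ and
$\tau=1/n+1/B$. Hence
\[
\E\norm{\widehat R-m}^2\le
M^2\Big(\alpha_0^H+\frac1n+\frac1B\Big)+2^H\rho_n+2^{H+2}M^2\delta .
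\]
In part (iii), $\delta=0$. In part (ii), $\delta=4s_0D_{\max}\iota$, so the last
term is at most $2^HCD_{\max}A_n$. \qed

\section{Proofs of Propositions}\label{app:prop}

\subsection{Proof of Proposition~\ref{prop:memory}}\label{pf:memory}

Let $k=\lfloor b/H\rfloor$. If $k=0$, the first bound exceeds one, so assume
$k\ge1$. Divide the first $Hk$ rounds into $H$ consecutive blocks of length $k$.
The probability that some block fails to draw some index of $\{1,\dots,B\}$ is at
most
\[
HB(1-\#S/B)^k\le eHB\exp\{-\#S\times b/(HB)\},
\]
since $k\ge b/H-1$ and $\#S\le B$. Under \eqref{eq:rounds}, this is at most
$e/(4HB)\le1/B$.

Suppose that every block draws every index. We show by induction on $h$ that the
nodes at depth $h-1$ group the observations in the same way in all rounds
$l>(h-1)k$, and that their splits are optimal over $\Lambda(\cD_B)$ in all rounds
$l\ge hk$. The first claim is trivial for $h=1$.

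Assume the first claim for $h$, and fix one nonempty group. The loss of a split
at the node that holds this group depends on the node only through the group. The
split chosen there in one round is a candidate in the next, so the attained loss
is nonincreasing over the rounds $l>(h-1)k$. All candidates lie in
$\Lambda(\cD_B)$, and a best split in $\Lambda(\cD_B)$ for this group is offered
during block $h$. The attained loss therefore equals the minimum over
$\Lambda(\cD_B)$ in every round $l\ge hk$. At a node without observations, every
split is optimal. This proves the second claim for $h$. By
Condition~\ref{con:ties}, all optimal splits divide a group in the same way, which
proves the first claim for $h+1$.

Since $b\ge Hk$, every split of the tree of round $b$ is optimal over
$\Lambda(\cD_B)$. \qed

\subsection{Proof of Proposition~\ref{prop:pool}}\label{pf:pool}

We may assume $\iota\le1$: part (i) is trivial otherwise, and we will choose
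$\iota_0\le1$. For each set $J$ of $s_0$ coordinates, let $\mathbb S_J$ be the
sphere of unit vectors supported in $J$. By Lemma~\ref{lem:facts}(iv), it is
covered by at most $(3/\iota)^{s_0}$ caps of radius $\iota$. By symmetry these
caps have equal uniform measure, which must be at least $(\iota/3)^{s_0}$. Over
all $J$ there are at most $Q$ caps, and $w_q$ falls in any given one with
probability at least $s^{-1}\binom{p}{s_0}^{-1}(\iota/3)^{s_0}\ge1/(sQ)$. By
\eqref{eq:pool}, the pool misses some cap with probability at most
$Qe^{-B/(sQ)}\le1/n$.

Suppose that it misses none. Each $w\in\mathbb S_J$ is then within $2\iota$ of
some $u\in\cD_B\cap\mathbb S_J$, so $|u^\top x-w^\top x|\le2\iota\sqrt{s_0}$ on
$[0,1]^p$. Consequently, for every $c$,
\begin{equation}\label{eq:slab}
A(w,c)\triangle A(u,c)\subseteq
\{x\in[0,1]^p:|w^\top x-c|\le2\iota\sqrt{s_0}\}.
\end{equation}

For (i), note that some coordinate of $w$ has absolute value at least
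$1/\sqrt{s_0}$. When all other coordinates of $x$ are fixed, the slab in
\eqref{eq:slab} confines this one to an interval of length at most $4s_0\iota$.
The slab thus has probability at most $4s_0D_{\max}\iota$.

For (ii), consider the finitely many subsets of $\{0,1\}^{s_0}$ of the form
$\{v:w^\top v>c\}$ with $\norm{w}_2=1$. Represent each of them by one pair $(w,c)$
whose hyperplane contains no vertex, raising $c$ slightly if necessary. Choose
$\iota_0\in(0,1]$ so that $|w^\top v-c|>2\iota_0\sqrt{s_0}$ for all these pairs and
all vertices $v$. Every $A\in\cH(\cJ(s_0))$ agrees on $\{0,1\}^p$ with $A(w,c)$
for one of these pairs, placed on a suitable $J$. For that pair, the slab in
\eqref{eq:slab} contains no point of $\{0,1\}^p$. \qed

\section{Auxiliary Lemma}\label{app:aux}

\begin{lemma}\label{lem:facts}
The following statements hold.
\begin{enumerate}
\item[\textnormal{(i)}] For a uniformly bounded, pointwise measurable class
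$\Phi$ of functions,
\[
\E\sup_{\phi\in\Phi}|(P_n-P)\phi|\le
\frac2n\,\E\sup_{\phi\in\Phi}\Big|\sum_{i=1}^n\sigma_i\phi(\X_i,Y_i)\Big| .
\]
\item[\textnormal{(ii)}] Open half-spaces of $\R^s$ cut at most $(n+1)^{s+1}$
different subsets out of any $n$ points.
\item[\textnormal{(iii)}] For a finite set $\cV\subset\R^n$ and $\gamma>0$,
\[
\E\max_{v\in\cV}\Big(\sigma^\top v-\frac\gamma2\norm{v}_2^2\Big)
\le\frac{\log\#\cV}{\gamma},\qquad
\E\max_{v\in\cV}\sigma^\top v\le\sqrt{2\log\#\cV}\,\max_{v\in\cV}\norm{v}_2 .
\]
\item[\textnormal{(iv)}] The unit sphere of $\R^k$ is covered by at most
$(1+2/\iota)^k$ closed balls of radius $\iota$ centered on it.
\end{enumerate}
\end{lemma}

Part (i) is the symmetrization inequality \citep[Lemma~2.3.1]{vdv1996}. Part (ii)
is Sauer's lemma for a class of VC dimension $s+1$
\citep[Chapter~13]{devroye1996}. Part (iv) is the volume bound for nets
\citep[Corollary~4.2.13]{vershynin2018}. Part (iii) is the finite class lemma
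\citep{massart2000,liang2015}. Its first inequality follows from Jensen's
inequality and $\E\exp(\gamma\sigma^\top v-\gamma^2\norm{v}_2^2/2)\le1$, and its
second follows from the first by optimizing $\gamma$.

\section{Proof of Theorem~\ref{thm:fast}}\label{app:fast}

We allow a relative loss of $1/H$ at each level, as \citet{mazumder2023} do, and
control the remainder by offset symmetrization
\citep{liang2015,zhivotovskiy2016}. The case $U=0$ is trivial, so we rescale to
$U=1$. For $f\in\cF$, put $\ell_f=(Y-f)^2-(Y-m)^2$. Then $|\ell_f|\le4$ and
$|\ell_f|\le4|f-m|$, while $P\ell_f=\norm{f-m}^2$. In particular,
$P\ell_f^2\le16P\ell_f$. Let $\eta=1/(2H+1)$ and
\[
\Gamma=\max\Big\{0,\ \sup_{f\in\cF}\big(|(P_n-P)\ell_f|-\eta P\ell_f\big)\Big\}.
\]
If $P_n\ell_f\le P_n\ell_g$, then $(1-\eta)P\ell_f\le(1+\eta)P\ell_g+2\Gamma$. The
conclusion of \eqref{eq:erm} may therefore be replaced by
\[
\norm{f-m}^2\le(1+1/H)\norm{g-m}^2+3\Gamma .
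\]
Use this inequality in Section~\ref{pf:greedy}. It gives $r_H\le2M^2+3\Gamma$ for
every tree, and $r_h\le(1+1/H)(\alpha_0r_{h-1}+2^{h+1}M^2\delta)+3\Gamma$ outside
$G$. Since $(1+1/H)^H\le e$, the bound \eqref{eq:pathwise} becomes
\begin{equation}\label{eq:fastpath}
r_H\le eM^2\big(\alpha_0^H+\one_G+2^{H+2}\delta\big)+3eH\Gamma .
\end{equation}

It remains to bound $\E\Gamma$. Rounding the leaf values to the nearest multiple
of $1/n$ changes $\ell_f$ by at most $2/n$, and hence changes $\Gamma$ by at most
$6/n$. Let $\gamma=\eta/32$. Let $\Phi$ consist of zero and of the functions
$\phi=\pm\ell_f+\gamma\ell_f^2$ with $f$ rounded. These satisfy
$\phi^2\le2\ell_f^2$, so
\begin{align*}
\pm(P_n-P)\ell_f-\eta P\ell_f
&\le\pm(P_n-P)\ell_f-2\gamma P\ell_f^2\\
&=(P_n-P)\phi-\gamma(P_n+P)\ell_f^2
\ \le\ (P_n-P)\phi-\frac\gamma2(P_n+P)\phi^2 .
\end{align*}
Let $P_n'$ be the empirical law of an independent copy of the sample. By Jensen's
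inequality,
\begin{align*}
\E\Gamma-\frac6n
&\le\E\sup_{\phi\in\Phi}
\Big\{(P_n-P_n')\phi-\frac\gamma2(P_n+P_n')\phi^2\Big\}\\
&\le\frac2n\,\E\sup_{\phi\in\Phi}\sum_{i=1}^n
\Big\{\sigma_i\phi(\X_i,Y_i)-\frac\gamma2\phi(\X_i,Y_i)^2\Big\}.
\end{align*}
For the second step, exchange the $i$th observations of the two samples whenever
$\sigma_i=-1$. This preserves their joint law and the quadratic term. Then take
the supremum separately over each sample.

On a given sample, $\Phi$ produces at most
$1+2K^{2^H-1}(2n+1)^{2^H}\le((2n+1)K)^{2^H}\le e^{4d_n}$ vectors, with $K$ as in
Section~\ref{pf:dev}. By Lemma~\ref{lem:facts}(iii),
\[
\E\Gamma\le\frac6n+\frac{8d_n}{\gamma n}\le\frac{800Hd_n}{n}.
\]
Taking expectations in \eqref{eq:fastpath} completes the proof, because
$2400e<7000$. \qed

\end{document}
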